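# A Short Convergence Proof for Trust Region Methods with Backtracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem of Nocedal and Yuan for trust region methods with a backtracking line search. If the iterates are bounded, and the reciprocals of $1+\max_{i\le k}\|B_i\|$, where $B_i$ are the model Hessians, have a divergent sum, then the gradients are not bounded away from zero. The proof consists of one lower bound on the radius and one telescoping sum, and does not use Powell's lemma on sequences. As in the original proof, a second order Taylor estimate is needed at certain trial points. This estimate is automatic when the objective is twice continuously differentiable, and an example shows that it cannot be omitted.

*Key words:* trust region methods, backtracking, global convergence, unbounded Hessian approximations, potential function.

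## 1. Introduction

This paper concerns the method of Nocedal and Yuan (1998) for the problem

$$\min_{x\in\Re^n} f(x). \tag{1.1}$$

Our aim is to prove their main result, Theorem 3.7 of that paper, directly from the rules of the algorithm.

At an iterate $x_k$ with gradient $g_k$, the method takes a symmetric matrix $B_k$ and a radius $\Delta_k>0$, and finds an approximate solution $d_k$ of

$$\min_{\|d\|\le\Delta_k}\ \phi_k(d)\equiv g_k^Td+\frac12 d^TB_kd. \tag{1.2}$$

If $d_k$ does not reduce $f$, the method backtracks along a straight or curved path. The theorem states that, for bounded iterates and a sufficiently smooth objective, $\liminf\|g_k\|=0$ whenever

$$\sum_{k=1}^\infty \frac1{M_k}=\infty,\qquad M_k=1+\max_{1\le i\le k}\|B_i\|. \tag{1.3}$$

For pure trust region methods this condition goes back to Powell (1984) and Toint (1988).

The difficulty is that the reduction in $f$ controls only those terms of the series that belong to successful iterations. The established remedy is a lemma of Powell (1984), which passes from these terms to the whole series by a counting argument. Nocedal and Yuan quote it after proving three asymptotic lemmas of their own. It is also the tool used in the general frameworks of Grapiglia, Yuan and Yuan (2015) and of Rieussec and Bastin (2026, Lemma 3.3).

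We avoid the counting argument. While the gradient stays large, the radius is at least a fixed multiple $a_k$ of $1/M_k$. We show that

$$V_k=a_k\left(1+\log\frac{\Delta_k}{a_k}\right), \tag{1.4}$$

added to a multiple of $f(x_k)$, decreases by a multiple of $1/M_k$ at *every* iteration. Summation then gives the theorem.

Several ingredients come from earlier work. The lower bound on the radius is Powell's idea, and the two Taylor estimates behind it are nonasymptotic forms of those in Lemmas 3.3 and 3.4 of Nocedal and Yuan. Potentials that combine $f$ with a power of the radius are used in stochastic optimization (see Blanchet, Cartis, Menickelly and Scheinberg (2019); Curtis and Scheinberg (2020)). For bounded $B_k$, it is standard to count unsuccessful iterations by means of $\log\Delta_k$ (Cartis, Gould and Toint (2022, Lemma 2.3.1)). What is new, as far as we know, is the function (1.4), which can only decrease when $M_k$ grows.

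*Notation.* We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The quotient $\|g_k\|/\|B_k\|$ is $+\infty$ when $B_k=0$.

## 2. The Trial Steps

The method places two kinds of conditions on its steps. First, $d_k$ must satisfy $\|d_k\|\le\Delta_k$ and

$$\min\{-\phi_k(d_k),\ -g_k^Td_k\}\ \ge\ \tau\|g_k\|\min\{\Delta_k,\ \|g_k\|/\|B_k\|\}, \tag{2.1}$$

where $\tau>0$ is a constant. Decreasing $\tau$ if necessary, we take $\tau\le1$. How such a step is computed plays no role in the theorem.

Second, the backtracking steps $d_k^{(0)}=d_k,\ d_k^{(1)},\ d_k^{(2)},\ldots$ must shrink geometrically and be at least as steep as $d_k$. For constants $0<\alpha_1<\alpha_2<1$,

$$\alpha_1\|d_k^{(i)}\|\le\|d_k^{(i+1)}\|\le\alpha_2\|d_k^{(i)}\| \tag{2.2}$$

and

$$-g_k^Td_k^{(i)}/\|d_k^{(i)}\|\ \ge\ -g_k^Td_k/\|d_k\|. \tag{2.3}$$

If $f$ is differentiable at $x_k$ and $g_k\ne0$, these conditions ensure that some $d_k^{(i)}$ reduces $f$.

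## 3. The Algorithm and Convergence

The following is Algorithm 3.1 of Nocedal and Yuan (1998), with all of its choices left free.

**Algorithm 3.1**

*Step 1.* Choose $x_1$, $\Delta_1>0$, and constants $0<c_3<c_4<1<c_1$ and $0<c_2<1$. Set $k:=1$.

*Step 2.* Choose a symmetric matrix $B_k$ and a step $d_k$ satisfying $\|d_k\|\le\Delta_k$ and (2.1).

*Step 3.* If $f(x_k+d_k)<f(x_k)$, go to Step 4. Otherwise backtrack, subject to (2.2)-(2.3), up to the first index $i_k$ with $f(x_k+d_k^{(i_k)})<f(x_k)$. Set $x_{k+1}=x_k+d_k^{(i_k)}$, choose $\Delta_{k+1}\in\{\|d_k^{(i_k)}\|,\ c_4\Delta_k\}$, and go to Step 5.

*Step 4.* Set $x_{k+1}=x_k+d_k$ and $\rho_k=[f(x_{k+1})-f(x_k)]/\phi_k(d_k)$, and choose

$$\Delta_{k+1}\in\begin{cases}[c_3\|d_k\|,\ c_4\Delta_k]&\text{if }\rho_k<c_2,\\ \{\Delta_k\}&\text{if }\rho_k\ge c_2\text{ and }\|d_k\|<\Delta_k,\\ [\Delta_k,\ c_1\Delta_k]&\text{if }\rho_k\ge c_2\text{ and }\|d_k\|=\Delta_k.\end{cases}$$

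*Step 5.* Increase $k$ by one and return to Step 2.

If some $g_k$ vanishes, a stationary point has been found. We therefore consider infinite runs with $g_k\neq0$ for all $k$.

Let $I$ be the set of *successful* iterations, those that reach Step 4 and have $\rho_k\ge c_2$. Let $p_k$ be the last rejected step $d_k^{(i_k-1)}$ if iteration $k$ backtracks, and let $p_k=d_k$ otherwise. Put

$$\beta=\min\{c_3,\alpha_1,\Delta_1\},\qquad \theta=\max\{c_4,\alpha_2\}<1.$$

Since $\|p_k\|\le\Delta_k$, the update rules and (2.2) give

$$\Delta_k\le\Delta_{k+1}\le c_1\Delta_k\qquad\text{for }k\in I, \tag{3.1}$$

$$\beta\|p_k\|\le\Delta_{k+1}\le\theta\Delta_k\qquad\text{for }k\notin I. \tag{3.2}$$

**Assumptions 3.2**

*1) The sequence $\{x_k\}$ is bounded, and $f(x_k)\ge f_{\rm low}$ for some constant $f_{\rm low}$ and all $k$.*

*2) There is a constant $L\ge1$ such that, whenever $\|p_k\|\le1/L$,*

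$$f(x_k+p_k)\le f(x_k)+g_k^Tp_k+L\|p_k\|^2. \tag{3.3}$$

These assumptions follow from those used in the original proof. There the iterates are bounded and lie in a closed convex set $S$ on which $f$ is twice differentiable with bounded Hessian. Part 1 then holds by continuity. The Hessian bound is also applied between $x_k$ and $x_k+p_k$, in (3.28) and (3.34) of that paper, so $S$ is understood to contain the points $x_k+p_k$. Part 2 is then Taylor's theorem. Section 4 shows that the theorem is false if this tacit requirement is simply dropped.

If $\nabla f$ is locally Lipschitz on an open set containing $S$, in particular if $f\in C^2$, no requirement on the trial points is needed. In that case $\nabla f$ is Lipschitz on the set of points within some fixed distance of the iterates, and part 2 holds for large $L$.

The radius can increase only when $\Delta_k=\|x_{k+1}-x_k\|$. Hence, for all $k$,

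$$\Delta_k\le D\equiv\max\{1,\ \Delta_1,\ c_1\sup_j\|x_{j+1}-x_j\|\}<\infty. \tag{3.4}$$

Given a tolerance $0<\delta\le1$, we define

$$\kappa=\frac{(1-c_2)\tau\delta^2}{LD},\qquad a_k=\frac{\beta\kappa}{M_k}. \tag{3.5}$$

Note that $\kappa\le\delta/L\le1$. Thus $\{a_k\}$ is a nonincreasing sequence with $a_1\le\Delta_1$ and $a_k\le\delta/M_k$.

**Lemma 3.3** *Let Assumptions 3.2 hold. If $\|g_k\|\ge\delta$ and $k\notin I$, then $\Delta_{k+1}\ge a_k$.*

**Proof.** Otherwise (3.2) gives $\|p_k\|<\kappa/M_k$. In particular $\|p_k\|\le 1/L$, so (3.3) applies.

If iteration $k$ backtracks, then by (2.3), (2.1) and $\|d_k\|\le\Delta_k\le D$,

$$\frac{-g_k^Tp_k}{\|p_k\|}\ \ge\ \tau\delta\min\left\{1,\frac{\delta}{M_k\Delta_k}\right\}\ \ge\ \frac{\tau\delta^2}{DM_k}\ >\ L\|p_k\|.$$

Now (3.3) gives $f(x_k+p_k)<f(x_k)$, although $p_k$ was rejected.

If it does not backtrack, then $p_k=d_k$ and $\|d_k\|\le\min\{\Delta_k,\delta/M_k\}$, so (2.1) gives $-\phi_k(d_k)\ge\tau\delta\|d_k\|$. By (3.3) and $L+\|B_k\|\le LM_k$,

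$$1-\rho_k=\frac{f(x_k+d_k)-f(x_k)-\phi_k(d_k)}{-\phi_k(d_k)}\ \le\ \frac{LM_k\|d_k\|}{\tau\delta}\ <\ 1-c_2,$$

although $k\notin I$. **QED**

The convergence theorem needs no further preparation.

**Theorem 3.4** *If Assumptions 3.2 hold and $\sum_{k=1}^\infty1/M_k=\infty$, then Algorithm 3.1 gives*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.6}$$

**Proof.** Suppose that $\|g_k\|\ge\delta$ for $k=1,\ldots,N$, where $0<\delta\le1$. We have $a_1\le\Delta_1$, and successful iterations do not reduce the radius. Lemma 3.3 and induction therefore give

$$a_{k+1}\le a_k\le\min\{\Delta_k,\Delta_{k+1}\},\qquad k\le N. \tag{3.7}$$

In particular $V_k=a_k(1+\log(\Delta_k/a_k))$ is positive for $k\le N+1$. The function $a\mapsto a(1+\log(\Delta/a))$ increases on $(0,\Delta]$, since its derivative is $\log(\Delta/a)$. Hence, by (3.7),

$$V_{k+1}\ \le\ a_k\left(1+\log\frac{\Delta_{k+1}}{a_k}\right)\ =\ V_k+a_k\log\frac{\Delta_{k+1}}{\Delta_k}. \tag{3.8}$$

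Let $W=\log(c_1/\theta)/(c_2\tau\delta)$. Then every $k\le N$ satisfies

$$a_k\log(1/\theta)\ \le\ V_k-V_{k+1}+W[f(x_k)-f(x_{k+1})]. \tag{3.9}$$

Indeed, if $k\notin I$, then $V_k-V_{k+1}\ge a_k\log(1/\theta)$ by (3.8) and (3.2), and $f$ decreases. If $k\in I$, then $V_k-V_{k+1}\ge-a_k\log c_1$ by (3.8) and (3.1), while (2.1) and (3.7) give

$$f(x_k)-f(x_{k+1})\ \ge\ c_2\tau\delta\min\{\Delta_k,\delta/M_k\}\ \ge\ c_2\tau\delta a_k.$$

Summing (3.9), we obtain

$$\beta\kappa\log(1/\theta)\sum_{k=1}^N\frac1{M_k}\ \le\ V_1+W[f(x_1)-f_{\rm low}]. \tag{3.10}$$

If (3.6) were false, a single $\delta$ would serve for all $N$, and (3.10) would contradict the divergence of the series. **QED**

Because no limits were taken before the last line, the proof also gives a finite bound.

**Corollary 3.5** *Under Assumptions 3.2 there is a constant $C$, depending only on $L$, $D$, $\Delta_1$, $f(x_1)-f_{\rm low}$ and the constants of the algorithm, such that for every $0<\delta\le1$,*

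$$\sum_{k=1}^N\frac1{M_k}>\frac{C}{\delta^{3}}\quad\text{implies}\quad\min_{k\le N}\|g_k\|<\delta. \tag{3.11}$$

**Proof.** In (3.10), $\kappa$ is a constant multiple of $\delta^2$ and $W$ is a constant multiple of $1/\delta$. Also $V_1\le\Delta_1\le\Delta_1/\delta$, because $1+\log t\le t$. **QED**

## 4. An Example

This section is not part of the proof. It shows that a Hessian bound on a convex set containing only the accepted iterates is not enough, so that the reading of the hypotheses in Section 3 is needed.

Define $f(u,v)=u+h(u,v)$ on $\Re^2$, where

$$h(u,v)=\frac{4u^2v^3}{v^2+u^8},\qquad h(0,0)=0, \tag{4.1}$$

and let $S=[0,1]\times\{0\}$. The function $h$ is smooth away from the origin. Since $|h|\le4u^2|v|$, its gradient vanishes when $u=0$. For $u\ne0$, put $s=v/u^4$ and $\psi(s)=s^2/(1+s^2)$. Then $h=4u^2v\psi(s)$ and

$$\nabla h=\left(8uv[\psi(s)-2s\psi'(s)],\ \ 4u^2[\psi(s)+s\psi'(s)]\right).$$

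Both brackets are bounded, so $\|\nabla h\|=O(u^2+v^2)$, and $h$ has zero Hessian at the origin. At the other points of $S$, the factor $v^3$ makes the gradient and Hessian of $h$ vanish. Thus $f$ is twice differentiable everywhere, with $\nabla f=(1,0)$ and $\nabla^2f=0$ on $S$.

Take $\tau=1/4$, $c_1=2$ and $\alpha_1<1/2<\alpha_2$. We build a run from cycles indexed by $r=1/4,\ 1/8,\ 1/16,\ldots$. Cycle $r$ starts at $(r,0)$ with radius $r/4$.

Its first iteration uses $B_k=\mathrm{diag}(0,-r^{-3})$ and $d_k=(r/4)w$, where $w=(-r^2,\sqrt{1-r^4})$. Condition (2.1) holds because $-\phi_k(d_k)\ge-g_k^Td_k=r^3/4$. We try the steps $tw$ for $t=r/4,\ r/8,\ldots,2r^4$. Each trial point $(u,v)$ has $0.9r\le u\le r$ and $v\ge0.9t\ge u^4$, so that

$$h(u,v)\ge2u^2v\ge r^2t=r-u.$$

All these steps are therefore rejected. The next step, $(-r^4,0)$, satisfies (2.2)-(2.3) and is accepted, and we take the new radius to be $r^4$.

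The other iterations of the cycle use $B_k=0$ and $d_k=(-\Delta_k,0)$, which gives $\rho_k=1$. We keep the radius fixed for $3/(8r^3)$ iterations, and then double it at each iteration until it equals $r/8$. The total distance travelled is

$$r^4+3r/8+(r/8-r^4)=r/2,$$

so the next cycle can begin.

All iterates lie in $S$. Throughout cycle $r$ we have $M_k=1+r^{-3}$, so each cycle adds at least $1/3$ to $\sum1/M_k$. Hence (1.3) holds, and yet $\|g_k\|=1$ for all $k$.

## 5. Final Remarks

The proof covers the algorithm in its original generality. The matrices may be indefinite and unbounded, any decrease in $f$ is accepted, backtracking may follow a curved path, and the radius is never required to grow.

The simplification has two parts. Lemma 3.3 and the induction (3.7) take the place of Lemmas 3.3-3.5 of Nocedal and Yuan, together with their preliminary proof that $\min\{\Delta_k,1/M_k\}\to0$. No subsequences are needed, nor any distinction between finitely and infinitely many successful iterations.

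More importantly, the one-step inequality (3.8) removes the need for Powell's lemma. The usual proof of that lemma divides the indices according to the proportion of successes so far, matches one class with successful iterations, and bounds the other by a geometric series. Here each iteration is compared only with the next one. Apart from the decrease in $f$, this part of the argument uses only (3.7) and the upper bounds in (3.1)-(3.2), so it also applies to pure trust region methods with these properties.

We do not claim that the exponent in Corollary 3.5 is sharp. Complexity bounds for pure trust region methods with unbounded Hessian approximations are given by Leconte and Orban (2023) and by Diouane, Habiboullah and Orban (2024).
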